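\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Haugazeau's algorithm with one more halfspace]{One more halfspace makes Haugazeau's algorithm nearly linearly convergent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haugazeau's algorithm projects a point onto the solution set of many convex inequalities while storing one aggregated halfspace. Its rate is $1/k$, and we show that storing any fixed number of ordinary cuts as well need not improve it. Storing a second aggregate does. We give a parameter-free algorithm that never projects onto more than three halfspaces and keeps the $O(1/k)$ guarantee. It converges at the rate $\exp(-c\sqrt{k})$ when Slater's condition holds and the active constraints have Lipschitz gradients. Neither strict complementarity nor linear independence is needed. The same algorithm minimizes a maximum of finitely many smooth strongly convex functions under such constraints, using $O(\log^2(1/\epsilon))$ first order evaluations and a fixed number of stored vectors.
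\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider convex functions $f_1,\dots,f_m$ on $\R^n$, a point $p\in\R^n$, and the best approximation problem
\begin{equation}\label{eq:BAP}
\begin{aligned}
\min\quad & f(x):=\tfrac12\|x-p\|^2\\
\mbox{s.t.}\quad & x\in C:=\{x:f_j(x)\le 0,\ j=1,\dots,m\}.
\end{aligned}
\end{equation}
We are interested in algorithms that see the constraints only through one separating halfspace (a \emph{cut}) at a time, and that store a number of vectors independent of $m$ and $n$.

\subsection{Haugazeau's algorithm}

Haugazeau's algorithm \cite{Hau68,BC11} is the classical method of this kind. It projects $p$ onto the intersection of a new cut with one halfspace that aggregates all the earlier cuts. Under a linear metric inequality, Pang \cite[Theorem 4.8]{Pan15} proved the rates $O(1/k)$ for the objective value and $O(1/\sqrt k)$ for the iterates, also for smooth strongly convex objectives. Rates for projecting onto an $\ell_p$ ball are in \cite{CP21}. Halpern iterations have similar storage, and the bound in \cite{BGBS26} for their iterates is also $O(1/\sqrt k)$ under a linear error bound.

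Pang observed that the feasibility problem and the unconstrained problem can each be solved at a linear rate, and asked what rate is possible when they are combined. He gave two reasons to expect $1/k$. One is an example with more constraints than iterations \cite[Section 6]{Pan15}, which says nothing about the long run on a fixed problem. The other is an example with only two halfspaces \cite[Section 7.1]{Pan15}, where aggregation itself causes the slow rate. He also suggested keeping more halfspaces \cite[Remark 4.3]{Pan15}. This leads to our question: \emph{how many halfspaces must be kept to escape the rate $1/k$, and must this number grow with the number of active constraints?}

\subsection{Faster algorithms and their storage}

Dykstra's algorithm converges linearly for polyhedra \cite{DH94}, but it keeps a correction for each constraint. The method of \cite{UKKL21} for smooth constraints works in the space of all $m$ multipliers. Survey descent \cite{HL23} keeps a point for each active smooth piece. Bundle methods converge linearly on piecewise smooth problems with quadratic growth when the bundle size is at least the number of pieces \cite{ZS25,LZ26b}; see also \cite{LZ26a}. For general convex problems, recursive cutting planes \cite{BZJ23} reach accuracy $\epsilon$ with storage linear in $n$, but the bound on the number of evaluations is of order $\log^n(1/\epsilon)$.

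The closest result that we know of is due to Davis and Jiang \cite{DJ22}. Their method stores a fixed number of vectors and locally needs $O(\log^3(1/\epsilon))$ evaluations. It applies to a wide class of functions, including nonconvex ones, and its constants do not depend on the dimension. For a maximum of smooth functions, it assumes an active manifold and strict complementarity.

\subsection{Contributions of this paper}

In Section \ref{sec:alg}, we give an algorithm that keeps two aggregates, one for old cuts and one for recent cuts. For general convex constraints, its $O(1/k)$ bound is within a factor of $6$ of the bound for Haugazeau's algorithm.

In Section \ref{sec:fast}, we prove the main result, Theorem \ref{thm:main}. If Slater's condition holds and the active constraints have Lipschitz gradients, then the error after $k$ cuts is $O(e^{-c\sqrt k})$. The number of active constraints is arbitrary, their gradients may be dependent, and strict complementarity may fail.

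In Section \ref{sec:obj}, we extend this to objectives that are maxima of smooth strongly convex functions. For smooth constraints, this replaces the rates in \cite[Sections 4 and 5]{Pan15} by $e^{-c\sqrt k}$, without minimizing the objective over halfspaces. For this class of objectives, it improves $\log^3(1/\epsilon)$ in \cite{DJ22} to $\log^2(1/\epsilon)$ and removes the nondegeneracy assumptions. To our knowledge, no earlier method with a fixed number of stored vectors is known to need $\log^{O(1)}(1/\epsilon)$ evaluations, with an absolute exponent, on degenerate problems with curved constraints.

In Section \ref{sec:lower}, we show that one aggregate together with any fixed number of ordinary cuts can still have the rate $1/k$. We also show that $\sqrt k$ is the right exponent for our algorithm. The constants in our fast rate depend on the problem and can be poor. We do not settle whether a linear rate is possible with this storage.

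Several ingredients have precedents. Aggregation of cuts is standard in bundle methods \cite{Kiw83}. Building a fresh combination of gradients in logarithmically many steps, with growing budgets, is an idea in \cite{DJ22}, and is related to the linear convergence of von Neumann's algorithm \cite{EF00}. Counting unsuccessful rounds with a logarithmic potential is in the spirit of rescaling methods such as \cite{Chu15}.

\section{Preliminaries}

We assume $C\ne\emptyset$ and $p\notin C$. Write $x^*=P_C(p)$ and $\rho=\|p-x^*\|$.

\begin{defn}
(Cuts) A \emph{cut} at $x\notin C$ is an affine function
\[
h_x(y)=\frac{f_j(x)+\ip{g}{y-x}}{\|g\|},\qquad\mbox{where } f_j(x)>0\mbox{ and }g\in\partial f_j(x).
\]
Its \emph{depth} is $r(x):=h_x(x)$. Note that $h_x\le0$ on $C$ and $r(x)\le d(x,C)$.
\end{defn}

We use three assumptions. The first is the linear metric inequality of \cite[Definition 2.4]{Pan15}, restricted to a ball.
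\begin{enumerate}
\item[(A1)] The cuts supplied satisfy $d(x,C)\le\kappa\, r(x)$ whenever $\|x-p\|\le\rho$.
\item[(A2)] There is an $\hat x\in C$ such that $f_j(\hat x)<0$ for every $f_j$ that is not affine.
\item[(A3)] Every $f_j$ with $f_j(x^*)=0$ has a Lipschitz gradient near $x^*$.
\end{enumerate}

\begin{lem}
(Hoffman's bound \cite{Hof52}) For each matrix $A$, there is a constant $K$ such that $d(x,\{y:Ay\le b\})\le K\|(Ax-b)_+\|$ for all $x$ and all $b$ for which the set is nonempty.
\end{lem}

\begin{rem}\label{rem:A1}
(Choice of cuts) Under (A2), the cut from a most violated constraint satisfies (A1), and hence so does any deeper cut. Indeed, let $e=\max_jf_j(x)>0$, with $x$ in the ball. By Hoffman's bound, a move of length $O(e)$ satisfies the affine constraints. Moving a further fraction $O(e)$ of the way to $\hat x$ reaches $C$. So $d(x,C)=O(e)$, and $e=O(r(x))$ because the subgradients are bounded on the ball.
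\end{rem}

\begin{defn}
(Outer points) Let $\ell_x(y):=\ip{p-x}{y-x}$. We call $x$ an \emph{outer point} if $\ell_x\le0$ on $C$. Its \emph{gap} is $\delta(x):=f(x^*)-f(x)$.
\end{defn}

The point $p$ is outer, and $x^*$ is the only outer point in $C$. Expanding $f$ at $x$ gives
\begin{equation}\label{eq:id}
f(y)+\ell_x(y)=f(x)+\tfrac12\|y-x\|^2.
\end{equation}
Let $u_1,\dots,u_q$ be affine functions that are nonpositive on $C$. Write $\Pi(u_1,\dots,u_q)$ for the projection $x$ of $p$ onto $\{u_1\le0,\dots,u_q\le0\}$. The optimality conditions give multipliers $\alpha_i\ge0$ with
\begin{equation}\label{eq:kkt}
\ell_x=\textstyle\sum_i\alpha_iu_i\quad\mbox{and}\quad\alpha_iu_i(x)=0\mbox{ for all }i.
\end{equation}
So $x$ is outer. In this notation, Haugazeau's algorithm is $x_{k+1}=\Pi(\ell_{x_k},h_{x_k})$.

\begin{lem}\label{lem:basic}
(Basic estimates)

(a) If $x$ is outer, then $\delta(x)=\frac12\|x-x^*\|^2-\ell_x(x^*)$, and both terms are nonnegative. If also $x\notin C$ and (A1) holds, then $\delta(x)\le\kappa\rho\, r(x)$.

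(b) Let $u$ be affine and nonpositive on $C$, and let $x=\Pi(u)$ and $\tilde x=p-\nabla u$. Then $f(x)\ge\min(f+u)=f(\tilde x)+u(\tilde x)$. If $u(p)>0$, then
\[
\ell_x=(1+s)u\quad\mbox{and}\quad x=\tilde x-s(p-\tilde x),\quad\mbox{where }s=\frac{u(\tilde x)}{\|p-\tilde x\|^2}>-1.
\]
\end{lem}

\begin{proof}
The first claim in (a) is \eqref{eq:id} at $y=x^*$. It implies $\|x-p\|\le\rho$, so $\delta(x)\le\rho(\rho-\|x-p\|)\le\rho\, d(x,C)$. In (b), the inequality holds because $u(x)\le0$. The rest is the formula for the projection onto a halfspace, with $u(p)=u(\tilde x)+\|p-\tilde x\|^2$.
\end{proof}

\section{An algorithm with three halfspaces}\label{sec:alg}

By Lemma \ref{lem:basic}(a), part of the gap is the slack $-\ell_x(x^*)$ of the aggregate at the solution. Old cuts contribute to this slack, and with one aggregate their weight can only be diluted slowly. We therefore keep the recent cuts apart, so that their total weight can grow geometrically.

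\begin{algorithm}\label{alg:main}
(Haugazeau's algorithm with two aggregates) This algorithm solves \eqref{eq:BAP}. It stops if a cut is requested at a point of $C$, which is then $x^*$.

\smallskip\noindent
01 Set $z_1=p$. For round $t=1,2,\dots$\\
02 \quad\textbf{Step 1 (Build a new aggregate).} Set $x_0=z_t$ and $v_0=0$.\\
03 \quad For $i=0,\dots,2t-1$\\
04 \qquad Set $x_{i+1}=\Pi(\ell_{z_t},v_i,h_{x_i})$, with multipliers $\alpha_{i+1},\beta_{i+1},\gamma_{i+1}$.\\
05 \qquad Set $v_{i+1}=\beta_{i+1}v_i+\gamma_{i+1}h_{x_i}$.\\
06 \quad Let $y_0$ minimize $r(x_i)^2/[f(x_i)-f(z_t)]$ among $x_t,\dots,x_{2t-1}$.\\
07 \quad\textbf{Step 2 (Feasibility updates).} For $i=0,\dots,t-1$\\
08 \qquad Set $y_{i+1}=\Pi\big(\ell_{y_i}+r(y_i)h_{y_i}\big)$.\\
09 \quad\textbf{Step 3 (Average).} Set $z_{t+1}=\Pi(\ell_{z_t}+\ell_{y_t})$.
\end{algorithm}

The first $t$ rounds use $3t(t+1)/2$ cuts. Each update costs $O(n)$ operations besides the cut. Only $p$, $z_t$, the current point and cut, $v_i$, and the best candidate for $y_0$ are stored. The indices of the constraints are never used. From now on, we assume that the algorithm does not stop.

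\begin{lem}\label{lem:gain}
(Increase of the objective) All the points in Algorithm \ref{alg:main} are outer, and the following hold in round $t$.

(a) $f(x_{i+1})\ge f(x_i)+\frac12r(x_i)^2$. Also $\|x_i-z_t\|^2\le2[f(x_i)-f(z_t)]$, with equality if $\alpha_i>0$.

(b) $f(y_{i+1})\ge f(y_i)+\frac12r(y_i)^2$.

(c) $f(z_{t+1})\ge\frac12[f(z_t)+f(y_t)]$.
\end{lem}

\begin{proof}
The points are outer by \eqref{eq:kkt} and induction. With $\alpha_0=1$, we have $\ell_{x_i}=\alpha_i\ell_{z_t}+v_i$, so $\ell_{x_i}(x_{i+1})\le0$. Also $\|x_{i+1}-x_i\|\ge r(x_i)$, $\ell_{z_t}(x_i)\le0$ and $\alpha_i\ell_{z_t}(x_i)=0$. So \eqref{eq:id} gives (a).

For (b), apply Lemma \ref{lem:basic}(b) to $u=\ell_{y_i}+r(y_i)h_{y_i}$. Here $\tilde x=y_i-r(y_i)\nabla h_{y_i}$, so $h_{y_i}(\tilde x)=0$, and \eqref{eq:id} gives $f(\tilde x)+u(\tilde x)=f(y_i)+\frac12r(y_i)^2$. For (c), apply it to $u=\frac12(\ell_{z_t}+\ell_{y_t})$, and note that $\min(f+\ell_x)=f(x)$.
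\end{proof}

\begin{thm}\label{thm:global}
(Rate for general convex constraints) Under (A1), after $k=3t(t+1)/2$ cuts we have
\[
\tfrac12\|z_{t+1}-x^*\|^2\le\delta(z_{t+1})\le\frac{12\kappa^2\rho^2}{k}.
\]
\end{thm}

\begin{proof}
Let $a=1/(2\kappa^2\rho^2)$. By Lemmas \ref{lem:basic}(a) and \ref{lem:gain}, an update in Step 1 or 2 lowers the gap $\delta$ by at least $a\delta^2$, and so raises $1/(a\delta)$ by at least $1$. At least $2t$ updates lead from $z_t$ to $y_t$. With $\xi_t=1/(a\delta(z_t))$, Lemma \ref{lem:gain}(c) gives
\[
\xi_{t+1}\ge\frac{2}{\xi_t^{-1}+(\xi_t+2t)^{-1}}=\xi_t+\frac{t\xi_t}{\xi_t+t}.
\]
Since $\xi_1=4\kappa^2\ge4$ and $4+t(t-1)/4\ge t$, induction gives $\xi_t\ge4+t(t-1)/4$. Hence $\xi_{t+1}\ge k/6$.
\end{proof}

\section{Nearly linear convergence for smooth constraints}\label{sec:fast}

In this section we assume (A1)--(A3), and translate so that $x^*=0$. We discard constant constraint functions and let $I=\{j:f_j(0)=0\}$. By (A2), the gradients $a_j:=f_j'(0)$, $j\in I$, are nonzero. Rescaling $f_j$ does not change its cuts, so we assume $\|a_j\|=1$. Near $0$, all cuts come from indices in $I$. Define the critical cone and its span by
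\[
D:=\{x:\ip px=0,\ \ip{a_j}x\le0\mbox{ for all }j\in I\},\qquad W:=\operatorname{span}D,
\]
and let
\[
b_j:=-P_W(a_j),\qquad I_0:=\{j\in I:b_j\ne0\}.
\]
Then $P_W(p)=0$, $\|b_j\|\le1$, and $\ip{b_j}{\cdot}\ge0$ on $D$. The set $I_0$ is empty exactly when $D$ is a subspace, which is the nondegenerate case.

We shall show that a round either reduces a bound on the gap by a fixed factor, or pushes $z_t$ away from some of the constraints in $I_0$. A potential function then limits how often the second case occurs.

The letters $K$ and $c$, and the constants in $O(\cdot)$, are positive and depend only on $p$, the $f_j$ and $\kappa$. They may change from line to line. They do not depend on $t$ or on the small numbers $\epsilon$ and $\eta$ below. An outer point satisfies
\begin{equation}\label{eq:outer}
\|x\|^2\le2\delta(x)\quad\mbox{and}\quad\delta(x)\le\ip px=\delta(x)+\tfrac12\|x\|^2\le2\delta(x).
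\end{equation}

\begin{lem}\label{lem:feas}
(One feasibility update) Let $\epsilon$ be small enough, and let $x\notin C$ be outer with $\delta(x)\le\epsilon$. Let the cut $h_x$ come from $f_j$ and have depth $r$, and let $x^+=\Pi(\ell_x+rh_x)$. Then

(a) $d(x,D)\le Kr$.

(b) $\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\frac12r^2+K\epsilon^2$ for all $\bar x\in D$ with $\|\bar x\|^2\le2\epsilon$.

(c) $P_W(x^+-x)=rb_j+O(r\sqrt\epsilon)$.
\end{lem}

\begin{proof}
For $i\in I$, we have $\ip{a_i}{\cdot}\le0$ on $C$, so $\ip{a_i}x\le d(x,C)\le\kappa r$. Also $0\le\ip px\le2\kappa\rho r$ by \eqref{eq:outer} and Lemma \ref{lem:basic}(a). Hoffman's bound gives (a).

Apply Lemma \ref{lem:basic}(b) to $u=\ell_x+rh_x$. Since $r\le\|x\|$, the point $\tilde x=x-r\nabla h_x$ is $O(\sqrt\epsilon)$. Moreover $u(\tilde x)=\ell_x(\tilde x)=O(r)$. Hence $u(p)>0$, and
\[
\ell_{x^+}=(1+s)(\ell_x+rh_x),\qquad x^+-x=-r\nabla h_x-s(p-\tilde x),\qquad s=O(r).
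\]
Part (c) follows, because $\nabla h_x=a_j+O(\sqrt\epsilon)$ and $P_W(p)=0$.

For (b), we have $\ell_x(\bar x)=\ell_x(0)-\ip x{\bar x}=O(\epsilon)$. Also $f_j(\bar x)\le\ip{a_j}{\bar x}+K\epsilon\le K\epsilon$, so $h_x(\bar x)\le K\epsilon$. By \eqref{eq:id} and Lemma \ref{lem:gain}(b),
\begin{align*}
\tfrac12\|x^+-\bar x\|^2-\tfrac12\|x-\bar x\|^2
&=f(x)-f(x^+)+s\ell_x(\bar x)+(1+s)rh_x(\bar x)\\
&\le-\tfrac12r^2+Kr\epsilon\le-\tfrac14r^2+K^2\epsilon^2.\qedhere
\end{align*}
\end{proof}

In the next two lemmas, we fix a round $t$ and write $z=z_t$, $y=y_0$, $w=y_t$ and $z^+=z_{t+1}$. We assume that $\eta\in(0,\frac12]$ is small enough and that
\begin{equation}\label{eq:regime}
\delta(z)\le\epsilon\le\eta^2\quad\mbox{and}\quad\log(1/\epsilon)\le2\eta^2t.
\end{equation}

\begin{lem}\label{lem:round}
(A round ends near the critical cone) Under \eqref{eq:regime}, we have $z^+=\frac12(z+w)+O(\epsilon)$. Moreover, there is a constant $K_1$ such that $d(2z^+-z,D)\le K_1\epsilon$.
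\end{lem}

\begin{proof}
Apply Lemma \ref{lem:basic}(b) to $u=\frac12(\ell_z+\ell_w)$. Here $\tilde x=\frac12(z+w)$ and $u(\tilde x)=\frac14\|w-z\|^2\le2\epsilon$, which gives the first claim.

Since $D$ is a cone, $\|P_D(y_i)\|\le\|y_i\|$. So Lemma \ref{lem:feas}(a) and (b), with $\bar x=P_D(y_i)$, give
\[
d(y_{i+1},D)^2\le(1-c)\,d(y_i,D)^2+K\epsilon^2.
\]
We have $d(y_0,D)^2\le2\epsilon$, and $(1-c)^t\le e^{-2\eta^2t}\le\epsilon$ if $2\eta^2\le c$. Hence $d(w,D)\le K\epsilon$, and the second claim follows from the first.
\end{proof}

The next lemma is the main step of the proof.

\begin{lem}\label{lem:stall}
(Structure of a stalled round) Suppose that \eqref{eq:regime} holds, $d(z,D)\le2K_1\epsilon$, and $\delta(z^+)>(1-\eta^2)\epsilon$. Then there are $\Delta\ge c\epsilon$, a nonempty set $U\subset I_0$, and weights $\nu_j\ge0$ such that

(a) $P_W(z^+-z)=\sum_{j\in U}\nu_jb_j+O(\eta\Delta)$ and $\sum_{j\in U}\nu_j\ge\Delta/4$.

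(b) $\|z^+-z\|\le K\Delta$, and $\ip{b_j}z\le K\Delta$ for all $j\in U$.
\end{lem}

\begin{proof}
Let $y=x_N$, where $t\le N<2t$. Put $G_i=f(x_i)-f(z)$ and $\Delta=\sqrt{2G_N}$.

\emph{The size of $\Delta$.} Lemma \ref{lem:gain}(c) gives $\delta(w)\ge(1-2\eta^2)\epsilon$. So all of $x_0,\dots,x_N,y_1,\dots,y_t$ have gaps in $[(1-2\eta^2)\epsilon,\epsilon]$, and the cuts at these points have depth at least $c\epsilon$. By Lemma \ref{lem:gain}(a),
\begin{equation}\label{eq:Delta}
ct\epsilon^2\le\Delta^2\le4\eta^2\epsilon,
\end{equation}
and $\|x_i-z\|\le\Delta$ and $r(x_i)\le\Delta$ for $i<N$. Also $\|y-z\|\le\Delta$.

Let $\theta=r(y)^2/\Delta^2$. The choice of $y$ in line 06 gives $G_{i+1}\ge(1+\theta)G_i$ for $t\le i<2t$. Since $G_t\ge c\epsilon^2$ and $G_{2t}\le\epsilon$, we get
\[
(1+\theta)^t\le K/\epsilon\le\epsilon^{-2}\le e^{4\eta^2t}.
\]
So $\theta\le K\eta^2$. Together with $r(y)\ge c\epsilon$ and Lemma \ref{lem:feas}(a), this gives
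\begin{equation}\label{eq:small}
\epsilon\le K\eta\Delta,\qquad d(y,D)\le K\eta\Delta,\qquad d(z,D)\le K\eta\Delta.
\end{equation}

\emph{The new aggregate has small weight.} Write $\alpha=\alpha_N$ and $v=v_N$. From $\ell_y=\alpha\ell_z+v$ and $\alpha\ell_z(y)=0$, we get
\[
v(y)=0\quad\mbox{and}\quad\nabla v=(1-\alpha)(p-z)+z-y.
\]
The function $v$ is a nonnegative combination of the linearizations $f_j(x_i)+\ip{f_j'(x_i)}{\cdot-x_i}$ that define the cuts at $x_0,\dots,x_{N-1}$. Let $S\subset I$ be the set of indices $j$ of these cuts, and let $\lambda_j$ be the total weight of index $j$. Let $S'\subset S$ consist of the indices for which $f_j$ is not affine, and put
\[
\Lambda=|1-\alpha|+\sum_{j\in S'}\lambda_j,\qquad E=\Delta+\Lambda\sqrt\epsilon.
\]
We have $\|x_i\|=O(\sqrt\epsilon)$ and $\|x_i-y\|\le2\Delta$, and linearization is exact for affine functions. So (A3) gives
\begin{align}
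\sum_{j\in S}\lambda_ja_j-(1-\alpha)p&=z-y+O(\Lambda\sqrt\epsilon),\label{eq:grad}\\
\sum_{j\in S}\lambda_jf_j(y)&=O(\Lambda\Delta^2).\label{eq:val}
\end{align}
Each $j\in S$ satisfies $0<f_j(x_i)\le Kr(x_i)\le K\Delta$ for some $i<N$. Hence $f_j(y)=O(\Delta)$ for all $j\in S$.

There are finitely many possible sets $S$. So by \eqref{eq:grad} and Hoffman's bound, there are $\bar\lambda\in\R^S_+$ and $\bar s\in\R$ with
\[
\sum_{j\in S}\bar\lambda_ja_j=\bar sp\quad\mbox{and}\quad\|\bar\lambda-\lambda\|+|\bar s-(1-\alpha)|\le KE.
\]
Take the inner product of this equation with the point $\hat x$ of (A2). We have $\ip p{\hat x}\le0$ and $\ip{a_j}{\hat x}\le f_j(\hat x)\le0$, with $f_j(\hat x)<0$ for $j\in S'$. This yields $\sum_{j\in S'}\bar\lambda_j\le K\max\{\bar s,0\}$, and so
\begin{equation}\label{eq:Lam}
\Lambda\le K(|\bar s|+E).
\end{equation}
By convexity, $\sum_j\bar\lambda_jf_j(y)\ge\sum_j\bar\lambda_j\ip{a_j}y=\bar s\ip py$. If $\bar s<0$, then $\bar\lambda$ vanishes on $S'$, and equality holds. Also $\ip py\ge\delta(y)\ge\epsilon/2$. So for either sign of $\bar s$, using \eqref{eq:val} and $\Delta\le\sqrt\epsilon$,
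\[
\tfrac12|\bar s|\epsilon\le\Big|\sum_{j\in S}\bar\lambda_jf_j(y)\Big|\le K\Lambda\Delta^2+KE\Delta\le KE\Delta.
\]
Combining this with \eqref{eq:Lam}, \eqref{eq:small} and \eqref{eq:Delta} gives
\[
\Lambda\epsilon\le KE\Delta=K\Delta^2+K\Lambda\sqrt\epsilon\,\Delta\le K\Delta^2+K\eta\Lambda\epsilon.
\]
For small $\eta$, we conclude that $\Lambda\le K\Delta^2/\epsilon$. By \eqref{eq:Delta}, it follows that $\Lambda\le K\eta^2<1$ and $\Lambda\sqrt\epsilon\le K\eta\Delta$.

\emph{The displacement in Step 1.} Since $\Lambda<1$, we have $\alpha>0$. So $\|y-z\|=\Delta$ by Lemma \ref{lem:gain}(a). Projecting \eqref{eq:grad} onto $W$ gives
\begin{equation}\label{eq:step1}
P_W(y-z)=\sum_{j\in S\cap I_0}\lambda_jb_j+O(\eta\Delta).
\end{equation}
By \eqref{eq:small}, the left side has norm at least $(1-K\eta)\Delta$. Hence $\sum_{j\in S\cap I_0}\lambda_j\ge\Delta/2$ for small $\eta$.

\emph{The displacement in Step 2.} Sum Lemma \ref{lem:feas}(b) with the fixed point $\bar x=P_D(y)$. By \eqref{eq:Delta} and \eqref{eq:small}, for all $i\le t$,
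\[
\|y_i-\bar x\|^2+\tfrac12\sum_{l<i}r(y_l)^2\le d(y,D)^2+Kt\epsilon^2\le K\Delta^2.
\]
So $\|y_i-z\|\le K\Delta$. Also \eqref{eq:Delta} gives $t\epsilon\le K\eta^2$, so by the Cauchy--Schwarz inequality,
\[
\sqrt\epsilon\sum_{l<t}r(y_l)\le K\sqrt{t\epsilon}\,\Delta\le K\eta\Delta.
\]
By Lemma \ref{lem:feas}(c), $P_W(w-y)$ is therefore within $K\eta\Delta$ of a nonnegative combination of the $b_j$ whose indices are used in Step 2.

Let $U$ consist of the indices in $I_0$ of the cuts at $x_0,\dots,x_{N-1},y_0,\dots,y_{t-1}$. Since $z^+-z=\frac12(w-z)+O(\eta\Delta)$ by Lemma \ref{lem:round}, adding \eqref{eq:step1} proves (a) and the first part of (b). Finally, each $j\in U$ satisfies $0<f_j(x)\le\ip{a_j}x+K\epsilon$ at some $x$ within $K\Delta$ of $z$. Since $\|z-P_W(z)\|\le K\Delta$, we get $\ip{b_j}z=-\ip{a_j}{P_W(z)}\le K\Delta$.
\end{proof}

\begin{thm}\label{thm:main}
(Nearly linear convergence of Algorithm \ref{alg:main}) Suppose (A1)--(A3) hold. There are $K,c>0$, depending only on $p$, the $f_j$ and $\kappa$, such that after $k=3t(t+1)/2$ cuts,
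\[
\|z_{t+1}-x^*\|+\delta(z_{t+1})\le Ke^{-c\sqrt k}.
\]
Thus $O(\log^2(1/\epsilon))$ cuts suffice to reach accuracy $\epsilon$.
\end{thm}

\begin{proof}
For each $j\in I_0$, the function $\ip{b_j}{\cdot}$ is nonnegative on $D$, and is not identically zero there because $D$ spans $W$. Adding suitable points of $D$ gives one point at which all these functions are positive. So for each nonempty $J\subset I_0$, the point $e$ of least norm in $\operatorname{conv}\{b_j:j\in J\}$ is nonzero, and $\ip e{b_j}\ge\|e\|^2$ for $j\in J$. Moving $e$ slightly towards the barycenter gives a convex combination $e_J$ of $\{b_j\}_{j\in J}$ with all weights positive and
\begin{equation}\label{eq:eJ}
\ip{e_J}{b_j}>0\quad\mbox{for all }j\in J.
\end{equation}
These vectors depend only on the problem.

\emph{Productive and stalled rounds.} Let $\eta$ be small. By Theorem \ref{thm:global}, we can choose $T$ such that $\delta(z_T)\le\eta^2$, $\|z_T\|\le2K_1\eta^2$ and $\log(1/\eta^2)\le2\eta^2T$. Set $\epsilon_T=\eta^2$. Call round $t\ge T$ \emph{productive} if $\delta(z_{t+1})\le(1-\eta^2)\epsilon_t$, and then set $\epsilon_{t+1}=(1-\eta^2)\epsilon_t$. Otherwise call it \emph{stalled}, and set $\epsilon_{t+1}=\epsilon_t$.

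By induction, \eqref{eq:regime} holds in every round $t\ge T$ with $\epsilon=\epsilon_t$. We also have $d(z_t,D)\le2K_1\epsilon_t$, because Lemma \ref{lem:round} and the convexity of $d(\cdot,D)$ give
\[
d(z_{t+1},D)\le\tfrac12d(z_t,D)+\tfrac12K_1\epsilon_t\le\tfrac32K_1\epsilon_t\le2K_1\epsilon_{t+1}.
\]
So Lemma \ref{lem:stall} applies to every stalled round.

\emph{The potential.} For $j\in I_0$ and nonempty $J\subset I_0$, define
\[
\psi_j(t)=\ip{b_j}{z_t}+3K_1\epsilon_t\quad\mbox{and}\quad\phi_J(t)=\ip{e_J}{z_t}+3K_1\epsilon_t.
\]
Then $K_1\epsilon_t\le\psi_j(t)\le K$. Since $\phi_J$ is a convex combination of the $\psi_j$ with fixed positive weights,
\begin{equation}\label{eq:comp}
c\max_{j\in J}\psi_j\le\phi_J\le\max_{j\in J}\psi_j.
\end{equation}
Lemma \ref{lem:round} gives $\ip{b_j}{2z_{t+1}-z_t}\ge-K_1\epsilon_t$. With $\epsilon_{t+1}\ge\frac34\epsilon_t$, this gives $\psi_j(t+1)\ge\frac12\psi_j(t)$. Hence in every round,
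\begin{equation}\label{eq:half}
\phi_J(t+1)\ge\tfrac12\phi_J(t).
\end{equation}
For a constant $B\ge1$ to be chosen, let
\[
\Psi(t)=\sum_{\emptyset\ne J\subset I_0}B^{|J|}\log\phi_J(t).
\]
This is bounded above, and by \eqref{eq:half} it decreases by at most a constant in any round.

\emph{A stalled round increases the potential.} Let $U$ and $\Delta$ be as in Lemma \ref{lem:stall}. Write $\phi_J=\phi_J(t)$, $\phi_J^+=\phi_J(t+1)$ and $\pi_J=\Delta/(\phi_J+\Delta)$. Since $\epsilon_{t+1}=\epsilon_t$, we have
\[
\phi_J^+-\phi_J=\ip{e_J}{P_W(z_{t+1}-z_t)}=O(\Delta).
\]
If $J\supset U$, then Lemma \ref{lem:stall}(a) and \eqref{eq:eJ} show that this difference is at least $c\Delta-K\eta\Delta$. We now fix $\eta$ so small that it is at least $c\Delta/2$. We use the inequality $\log(\phi_J^+/\phi_J)\ge(\phi_J^+-\phi_J)/\phi_J^+$, together with \eqref{eq:half}, to get
\[
\log\frac{\phi_J^+}{\phi_J}\ge
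\begin{cases}
c\,\pi_J&\mbox{if }J\supset U,\\
-2\min\{1,K\Delta/\phi_J\}\ge-K'\pi_J&\mbox{otherwise,}
\end{cases}
\]
for a constant $K'$. By Lemma \ref{lem:stall}(b), $\psi_j(t)\le K\Delta$ for $j\in U$. So \eqref{eq:comp} gives $\phi_U\le K\Delta$ and $\phi_{J\cup U}\le K(\phi_J+\Delta)$. In other words, $\pi_U\ge c$ and $\pi_J\le K\pi_{J\cup U}$.

If $J\not\supset U$, then $|J\cup U|\ge|J|+1$. We charge the possible loss in the term for $J$ to the term for $J\cup U$. Each term is charged at most $2^{|I_0|}$ times, so
\[
\Psi(t+1)-\Psi(t)\ge\Big(c-\frac{2^{|I_0|}K}{B}\Big)\sum_{J\supset U}B^{|J|}\pi_J.
\]
Choose $B$ so that the bracket is positive. As $\pi_U\ge c$, each stalled round increases $\Psi$ by at least a positive constant.

\emph{Counting.} Suppose rounds $T,\dots,t-1$ include $N_1$ productive rounds and $N_2$ stalled rounds. Then $cN_2-KN_1\le\Psi(t)-\Psi(T)\le K$. (If $I_0=\emptyset$, then $N_2=0$ by Lemma \ref{lem:stall}.) Hence $N_1\ge ct-K$, and
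\[
\tfrac12\|z_t\|^2\le\delta(z_t)\le\epsilon_t=\eta^2(1-\eta^2)^{N_1}\le Ke^{-ct}.
\]
Since $k\le3t^2$, the result follows.
\end{proof}

\section{Strongly convex objectives}\label{sec:obj}

We now consider
\begin{equation}\label{eq:gen}
\min\{F(x):x\in C\},\qquad F=\max\{F_1,\dots,F_q\},
\end{equation}
where each $F_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The case $q=1$ is the setting of \cite[Sections 4 and 5]{Pan15}, and $C=\R^n$ is allowed. We reduce \eqref{eq:gen} to \eqref{eq:BAP} by adding one variable.

After dividing $F$ by $\mu$, we may assume $\mu=1\le L$. After adding a constant to $F$, we may assume
\begin{equation}\label{eq:shift}
F_i(0)\ge2\|F_i'(0)\|^2+72L^2\quad\mbox{for all }i.
\end{equation}
For $q=1$, this constant is found from one evaluation. For $q>1$, bounds on the values and gradients of the pieces at $0$ suffice, since any larger constant also works.

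\begin{lem}\label{lem:lift}
(Lifting) Under \eqref{eq:shift}, the function $\varphi_i(x):=\sqrt{F_i(x)^2-\|x\|^2}$ is positive and convex on $\R^n$, and its gradient is locally Lipschitz.
\end{lem}

\begin{proof}
Let $\gamma=\|F_i'(0)\|$ and $R=\|x\|$. Strong convexity and $\gamma R\le\gamma^2+R^2/4$ give $F_i(x)\ge72L^2+\gamma^2+R^2/4$. Hence
\[
R^2\le\tfrac12F_i(x)^2\quad\mbox{and}\quad R\|F_i'(x)\|\le\gamma R+LR^2\le5LF_i(x).
\]
The first inequality gives $\varphi_i^2\ge\frac12F_i^2>0$, so $\varphi_i$ has a locally Lipschitz gradient.

Restrict the functions to a line with unit direction $u$, and let $a=\ip{F_i'(x)}u$ and $b=\ip xu$. Then $\varphi_i\varphi_i'=F_ia-b$, and $F_i''\ge1$ almost everywhere on the line. Differentiating again gives, almost everywhere,
\begin{align*}
\varphi_i\varphi_i''&=F_iF_i''-1+\frac{2F_iab-a^2R^2-b^2}{\varphi_i^2}\\
&\ge72L^2-1-2\big(10L+25L^2+\tfrac12\big)\ge0.
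\end{align*}
Since $\varphi_i'$ is locally Lipschitz, $\varphi_i$ is convex on the line.
\end{proof}

\begin{thm}
(Rate for strongly convex objectives) Let $x^*$ solve \eqref{eq:gen}, and suppose that (A2), (A3) and \eqref{eq:shift} hold. Apply Algorithm \ref{alg:main}, with cuts from a most violated constraint, to project the origin of $\R^{n+1}$ onto
\[
\tilde C=\{(x,\tau):x\in C,\ \varphi_i(x)-\tau\le0\mbox{ for }i=1,\dots,q\}.
\]
Let $\bar z_t\in\R^n$ be the first $n$ coordinates of $z_t$. There are $K,c>0$ such that, after $k=3t(t+1)/2$ cuts,
\[
\|\bar z_{t+1}-x^*\|+|F(\bar z_{t+1})-F(x^*)|\le Ke^{-c\sqrt k}.
\]
Each cut needs only the values of $F$ and $\max_jf_j$, and a subgradient of one function attaining one of these maxima.
\end{thm}

\begin{proof}
For $x\in C$, the least value of $\|x\|^2+\tau^2$ with $(x,\tau)\in\tilde C$ is $F(x)^2$. Since $F>0$, the projection of the origin onto $\tilde C$ has the form $(x^*,\tau^*)$, with $\tau^*>0$. The constraints of $\tilde C$ are convex and satisfy (A3) by Lemma \ref{lem:lift}. They satisfy (A2) at $(\hat x,\tau)$ for large $\tau$, and so the cuts satisfy (A1) by Remark \ref{rem:A1}. Now apply Theorem \ref{thm:main} and the local Lipschitz continuity of $F$. The last claim holds because the same indices attain $\max_i\varphi_i(x)$ and $\max_iF_i(x)$.
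\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, let $\sigma(x):=-\ell_x(x^*)$ be the slack of an outer point. Recall that $\delta(x)=\frac12\|x-x^*\|^2+\sigma(x)$.

\subsection{One aggregate and a fixed number of cuts}

We first show that ordinary cuts cannot replace the second aggregate. The effect is the one in \cite[Section 7.1]{Pan15}, and is akin to the zigzagging of the Frank--Wolfe algorithm \cite{CC68}.

\begin{prop}
(Storing more cuts does not suffice) Let $M\ge1$, $n=M+1$ and $p=(1,\dots,1)\in\R^n$. Let $C$ be defined by the $n$ coordinate inequalities $\ip{e_i}x\le0$ and the inequality $\ip px\le\frac12$. Let $x_0=p$. Let $x_{k+1}$ be the projection of $p$ onto the intersection of $\{\ell_{x_k}\le0\}$ with any $M$ or fewer of the defining halfspaces, including one farthest from $x_k$. Then there is a $c>0$ such that $\delta(x_k)\ge c/k$ and $\|x_k-x^*\|\ge c/k$ for all $k\ge1$.
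\end{prop}

\begin{proof}
Here $x^*=0$. As in Lemma \ref{lem:gain}(a) and Theorem \ref{thm:global}, $f(x_k)$ increases and $x_k\to0$. Write $\sigma_k=\sigma(x_k)$ and $s_k=\|x_{k+1}-x_k\|$. In the projection that defines $x_{k+1}$, let $\beta_k$ be the multiplier of $\ell_{x_k}$, with $\beta_0=0$. Let $\gamma_k$ be the multiplier of $\ip px\le\frac12$, with $\gamma_k=0$ if it is not used. By \eqref{eq:kkt},
\[
\sigma_{k+1}=\beta_k\sigma_k+\tfrac12\gamma_k.
\]
The halfspace farthest from $p$ is the last one, so $2f(x_1)\ge(n-\frac12)^2/n>M$. If $\beta_k=\gamma_k=0$, then $x_{k+1}$ is the projection of $p$ onto at most $M$ coordinate halfspaces, and $2f(x_{k+1})\le M$. This is impossible, so $\sigma_k>0$ for all $k\ge1$.

For large $k$, we have $\gamma_k=0$, and hence $\beta_k>0$. Then $\sigma_{k+1}=\beta_k\sigma_k$ and $f(x_{k+1})-f(x_k)=\frac12s_k^2$. Some coordinate inequality $i$ is not used, so $1-\ip{e_i}{x_{k+1}}=\beta_k(1-\ip{e_i}{x_k})$. This gives $|1-\beta_k|\le2s_k$ for large $k$. Therefore
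\[
\|x_{k+1}\|^2=\|x_k\|^2-s_k^2+2(1-\beta_k)\sigma_k\le\|x_k\|^2-\tfrac12s_k^2+8\sigma_k^2.
\]
The coordinates of $x_k$ have a nonnegative sum by \eqref{eq:outer}, so $s_k\ge\max_i\ip{e_i}{x_k}\ge\|x_k\|/(2n)$. Hence $\|x_{k+1}\|\le(1-c)\|x_k\|+3\sigma_k$. Since $\beta_k\to1$, the ratio $\|x_k\|/\sigma_k$ stays bounded.

It follows that $s_k\le K\sigma_k$, and so $\sigma_{k+1}\ge\sigma_k-K\sigma_k^2$. As $\sigma_k\to0$, the sequence $1/\sigma_k$ has bounded increments from above, and $\sigma_k\ge c/k$. Finally, $\|p\|\|x_k\|\ge\ip p{x_k}\ge\delta(x_k)\ge\sigma_k$.
\end{proof}

\subsection{Limits of Theorem \ref{thm:main}}

\begin{prop}
(The exponent is exact for Algorithm \ref{alg:main}) We have $\sigma(z_{t+1})\ge\frac12\sigma(z_t)$ in every round. So if (A1)--(A3) hold, the algorithm does not stop, and $\sigma(z_t)>0$ for some $t$, then $\delta(z_{t+1})=\exp(-\Theta(\sqrt k))$, where $k=3t(t+1)/2$.
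\end{prop}

\begin{proof}
Let $u=\frac12(\ell_{z_t}+\ell_{y_t})$. Then $u(p)>0$, and $u(\tilde x)=\frac14\|y_t-z_t\|^2\ge0$ in Lemma \ref{lem:basic}(b). So $\ell_{z_{t+1}}=(1+s)u$ with $s\ge0$. Evaluating at $x^*$ gives the first claim. Then $\delta(z_t)\ge\sigma(z_t)\ge c\,2^{-t}$ for large $t$, and Theorem \ref{thm:main} gives the matching upper bound.
\end{proof}

\begin{rem}
(Dependence on the problem) The constants in Theorem \ref{thm:main} cannot depend on $\kappa$ and $\rho$ alone. Every point of Algorithm \ref{alg:main} is the projection of $p$ onto a set containing the intersection of the cuts seen so far. So the example in \cite[Section 6]{Pan15} forces a gap of order $1/k$ as long as $k\le n/2$. Theorem \ref{thm:global} matches that order, and Theorem \ref{thm:main} shows that it does not persist on a fixed smooth problem.
\end{rem}

\end{document}
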